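# THE PRICE OF MONOTONE REFINEMENT IN FEASIBLE METHODS FOR SEMI-INFINITE PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** If the Hessian of a semi-infinite constraint with respect to the index has a known lower bound, feasibility can be enforced by imposing the constraint, with safety margins, at finitely many nodes. Wang and Yuan showed that their inner approximations of this kind grow under trisection but can shrink under bisection. We ask which refinement is best and how much accuracy monotonicity costs. We consider all rules that keep their old nodes and give increasing inner approximations for every constraint with the given Hessian bound. A rule is measured by the upper limit, as $N\to\infty$, of the ratio between its largest margin on $N$ nodes and the best value possible with $N$ nodes. On an interval the optimal ratio is exactly $4/(3\ln^2 2)\approx2.775$. It is attained by a nearly even bisection with margins enlarged by the factor $4/3$, whereas equal trisections in any order give at least $4/\ln^2 3\approx3.314$. On polytopes of dimension $m$ the optimal ratio is $1+O(1/\ln m)$ as $m\to\infty$. We also show that uniform $k$-fold refinement of the lattice $A_m^*$ is monotone without enlarged margins exactly when $k$ is coprime to $m+1$.

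**Key words.** semi-infinite programs, inner approximation, monotone refinement, interval splitting, coverings

**AMS subject classifications.** 90C34, 90C26, 52C17

## 1. Introduction

A semi-infinite program has the form

$$(P)\qquad \min_{x\in X}\ f(x)\quad\text{s.t.}\quad g(x,y)\le0\quad\forall y\in Y,$$

where $X\subseteq\mathbb R^n$. Throughout, $Y\subset\mathbb R^m$ is a convex polytope with nonempty interior, $g(x,\cdot)$ is twice continuously differentiable, and a number $\alpha>0$ is known such that

$$\nabla^2_{yy}g(x,y)\succeq-\alpha I\quad\text{on }X\times Y. \tag{1.1}$$

No convexity in $x$ is assumed. We write $F$ for the feasible region of $(P)$.

Discretizing $Y$ relaxes the problem. The resulting error has been studied for fixed grids [19] and adaptive ones [7], but the computed points may be infeasible. Feasible points can be obtained from interval bounds [1], from convexification of the lower level problem [8, 18], or by restricting the right-hand side and solving the lower level problem globally [6, 10].

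Wang and Yuan [20] found a simple alternative for an interval $Y$. On a subinterval of length $h$, condition (1.1) ensures that $g\le0$ as soon as $g+\alpha h^2/8\le0$ at both ends. Their approximate problems therefore have one constraint per node and no auxiliary variables. They also require the approximate regions to increase under refinement, so that each iterate is a feasible starting point for the next problem and the optimal values cannot rise. They prove that trisection has this property and give an example in which bisection does not. A related property of relaxations in global optimization is called partition monotonicity [17].

This raises the question studied here: *among all ways of choosing nodes and margins, which monotone refinement is best, and how much accuracy does it lose?* We measure the error by the largest margin. The *price* $\Pi(Y)$ is the least asymptotic ratio between the error of a monotone refinement and the best error possible with the same number of nodes (Definition 2.3). Our main results, Theorems 3.5 and 3.8, are

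$$\Pi(Y)=\frac{4}{3\ln^22}\quad\text{if }m=1,\qquad\qquad 1\le\Pi(Y)\le1+\frac{C}{\ln m}\quad\text{if }m\ge m_0,$$

where $C$ and $m_0$ are absolute constants. On an interval, a corrected bisection is optimal and trisection is not. In high dimension, the relative loss tends to zero. These are worst-case statements for the class (1.1). They do not bound from below the work of an adaptive method on each individual problem.

The closest earlier result is due to de Bruijn and Erdős [4]; see also [11]. If points are inserted successively into a circle or interval of unit length, the upper limit of $N$ times the largest gap is at least $1/\ln2$, and a logarithmic sequence attains this value. We use their sequence. Nested point sets are studied further in [14, 16], and stepwise approximation of convex bodies in [9]. In those problems, adding a point never does harm. Here a new node brings a new constraint, which may not cut off any point accepted earlier. To our knowledge, the cost of this restriction has not been determined before.

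Section 2 gives a geometric test for monotonicity. Section 3 proves the main results. Section 4 treats lattices, weaker requirements, and existing methods. Section 5 gives an example, and section 6 concludes.

## 2. Preliminaries

We first explain why bisection fails. We then define the class of methods under study and its periodic analogue. The norm is Euclidean, $t_+=\max\{t,0\}$, and $\omega_m$ is the volume of the unit ball in $\mathbb R^m$.

### 2.1. Motivation

Let $\alpha=2$ and $Y=[-1,1]$. The conditions $g(x,\pm1)+1\le0$ allow $g(x,y)=-y^2$. A later constraint with a positive margin at $y=0$ would cut off this $x$. Trisection avoids the difficulty by never using the midpoint.

One can instead keep a reserve. The conditions $g(x,\pm1)+4/3\le0$ imply $g(x,0)+1/3\le0$, and $1/3$ is the correspondingly enlarged margin for an interval of half the length. A general rule may combine reserves with unequal splits and unequal margins, and a lower bound must allow for all of these.

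### 2.2. Node systems and the margin function

**DEFINITION 2.1.** *A node system $S=(Z,\delta)$ consists of a finite set $Z$ with $\operatorname{conv}Z=Y$ and margins $\delta_z\ge0$, $z\in Z$. Its region and its error are*

$$F(S)=\Big\{x\in X\ \Big|\ g(x,z)+\frac\alpha2\delta_z\le0\ \ \forall z\in Z\Big\},\qquad E(S)=\max_{z\in Z}\delta_z.$$

*We call $S$ safe if $F(S)\subseteq F$ for every problem satisfying (1.1). We write $S\preceq S'$ if $F(S)\subseteq F(S')$ for every such problem.*

The region $F(S)$ contains all $x$ with $\max_y g(x,y)\le-\frac\alpha2E(S)$. Constraints independent of $y$ show that $E(S)$ cannot be replaced by a smaller number. With a common parameter $\alpha$, the method of [20] takes $\delta_z=h^2/4$, where $h$ is the length of the longer subinterval at $z$.

The *margin function* of $S$ is

$$\varphi_S(y)=\max\Big\{\sum_{z\in Z}\lambda_z\big(\delta_z-\|z-y\|^2\big)\ \Big|\ \lambda\ge0,\ \sum_z\lambda_z=1,\ \sum_z\lambda_zz=y\Big\}.$$

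Clearly $\varphi_S\le E(S)$.

**LEMMA 2.2.** *Let $S=(Z,\delta)$ and $S'=(Z',\delta')$ be node systems.*

(i) *$S$ is safe if and only if $\varphi_S\ge0$ on $Y$.*

(ii) *$S\preceq S'$ if and only if $\delta'_z\le\varphi_S(z)$ for all $z\in Z'$. This holds if and only if $\varphi_{S'}\le\varphi_S$ on $Y$.*

*Proof.* Put $\psi_S(y)=\|y\|^2-\varphi_S(y)$. Since $\sum\lambda_z\|z-y\|^2=\sum\lambda_z\|z\|^2-\|y\|^2$, this is the lower convex hull of the points $(z,\|z\|^2-\delta_z)$. It is polyhedral, and it is the largest convex function on $Y$ that is at most $\|z\|^2-\delta_z$ at each node.

If $x\in F(S)$, then $\frac2\alpha g(x,y)+\|y\|^2$ is such a convex function. Hence

$$g(x,y)\le-\frac\alpha2\varphi_S(y)\qquad\forall y\in Y. \tag{2.1}$$

This bound is attained at any prescribed $y_0\in Y$. Indeed, take an affine minorant of $\psi_S$ that is exact at $y_0$, and write it as $\|y\|^2-\|y-c\|^2-\xi$. For the constraint

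$$g_0\big((c,\xi),y\big)=-\frac\alpha2\big(\|y-c\|^2+\xi\big),$$

the point $(c,\xi)$ belongs to $F(S)$ and gives equality in (2.1) at $y_0$. This proves (i) and the first equivalence in (ii).

The inequalities $\delta'_z\le\varphi_S(z)$ say that $\psi_S(z)\le\|z\|^2-\delta'_z$ on $Z'$. By the maximality of $\psi_{S'}$, this is equivalent to $\psi_S\le\psi_{S'}$. □

The proof shows that both properties can be tested on the single constraint $g_0$, with $X=\mathbb R^{m+1}$. For $m=1$ and $\alpha=2$ this is the constraint of [20, Example 6].

Let $E_N^*$ be the infimum of the errors of safe systems with $N$ nodes. If $S$ is safe, every $y\in Y$ has a node $z$ with $\|z-y\|^2\le\delta_z$. Therefore

$$E_N^*\ge\Big(\frac{\operatorname{vol}Y}{\omega_mN}\Big)^{2/m}. \tag{2.2}$$

When $Y=[a,b]$, the function $\psi_S$ is affine between consecutive nodes $z$ and $z+h$. If $\varphi_S(z)=p^2$ and $\varphi_S(z+h)=q^2$ with $p,q\ge0$, then

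$$\varphi_S(z+th)=(1-t)p^2+tq^2-t(1-t)h^2,\qquad0\le t\le1. \tag{2.3}$$

Dividing by $t(1-t)$ and taking the infimum over $t$ shows that this is nonnegative throughout if and only if $p+q\ge h$. All gaps of a safe system are thus at most $2\sqrt{E(S)}$, and

$$E_N^*=\frac{(b-a)^2}{4(N-1)^2}. \tag{2.4}$$

**DEFINITION 2.3.** *A monotone refinement is a sequence of safe systems $S_N=(Z_N,\delta^N)$, $N\ge N_0$, with $|Z_N|=N$, $Z_N\subset Z_{N+1}$, and $S_N\preceq S_{N+1}$. Its ratio is*

$$\limsup_{N\to\infty}\frac{E(S_N)}{E_N^*}.$$

*The price $\Pi(Y)$ is the infimum of the ratios of all monotone refinements.*

Adding a node $z$ with margin $\varphi_S(z)$ does not change $\varphi_S$. Rules that add several nodes at once are therefore included: insert the nodes in turn and change the margins after the last one.

### 2.3. Periodic systems

A set $Z\subset\mathbb R^d$ is *periodic* if it is a nonempty finite union of cosets of a full-rank lattice. Let $\operatorname{dens}Z$ be its number of points per unit volume, and put

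$$v_Z(y)=\min\Big\{\sum_{z\in Z}\lambda_z\|z-y\|^2\ \Big|\ \lambda\ge0,\ \sum_z\lambda_z=1,\ \sum_z\lambda_zz=y\Big\},$$

where $\lambda$ has finite support. This is the local error of dual quantization [12].

We use the standard description of $v_Z$ by the Delaunay subdivision [3, 15]. The Delaunay cells form a periodic, locally finite tiling by polytopes with vertices in $Z$. The function $\|y\|^2+v_Z(y)$ is convex and is affine on each cell. If every point lies within distance $R$ of $Z$, each cell is inscribed in a sphere of radius at most $R$, and so $v_Z\le R^2$.

A *periodic system* is a pair $(Z,\delta)$ with a constant margin $\delta$. Its margin function is $\delta-v_Z$. Following Lemma 2.2, we call it safe if $v_Z\le\delta$, and we write $(Z,\delta)\preceq(Z',\delta')$ if $\delta'-v_{Z'}\le\delta-v_Z$. By the convexity argument in that lemma,

$$(Z,\delta)\preceq(Z',\delta')\iff v_Z\le\delta-\delta'\ \text{ on }Z'. \tag{2.5}$$

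Taking marginals and product measures gives $v_{Z\times W}(y,y')=v_Z(y)+v_W(y')$. Safety and order are therefore preserved by Cartesian products, with the margins added. They are also preserved by dilation by a factor $s$, with the margin multiplied by $s^2$.

## 3. Monotone refinement

We first repair bisection. We then prove that no rule does better on an interval, and finally turn to high dimension.

### 3.1. Corrected bisection

Let $B\subseteq Y$ be a box with center $c$ and side lengths $h_i$. Let $\alpha_B\in[0,\alpha]$ satisfy $\nabla^2_{yy}g\succeq-\alpha_BI$ on $X\times B$. We add a constant to the upper bound function of [20]:

$$g_B(x,y)=g(x,y)+\frac{\alpha_B}2\sum_{i=1}^m\Big[(y_i-c_i)^2+\frac{h_i^2}{12}\Big].$$

This function is convex in $y$. It is thus nonpositive on $B$ if and only if $g(x,z)+\frac{\alpha_B}6\sum_ih_i^2\le0$ at every vertex $z$ of $B$.

**LEMMA 3.1.** *If $B'$ is obtained by halving one side of $B$ and $\alpha_{B'}\le\alpha_B$, then $g\le g_{B'}\le g_B$ on $X\times B'$.*

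*Proof.* After an affine change of the halved coordinate, the two sides are $[-1,1]$ and $[0,1]$. On $[0,1]$ we have $(y^2+\frac13)-\big((y-\frac12)^2+\frac1{12}\big)=y\ge0$. □

The adaptive algorithm of [20] can therefore use bisection. For a subdivision $T$ of $[a,b]$, let $\Delta_z$ be the largest value of $\alpha_B|B|^2/6$ over the subintervals $B$ at the node $z$. Let $P(T)$ be the problem with constraints $g(x,z)+\Delta_z\le0$. For data differentiable in $x$, call a feasible point an $(\epsilon,\sigma)$ *KKT point* if the gradient of the Lagrangian has norm at most $\epsilon$ for some nonnegative multipliers on constraints with values in $[-\sigma,0]$.

**ALGORITHM 1. ADAPTIVE SUBDIVISION WITH CORRECTED BISECTION.**

1. Choose $\epsilon,\sigma>0$ and a subdivision $T$ for which $P(T)$ is feasible.
2. Compute an $(\epsilon,\sigma/2)$ KKT point $x$ of $P(T)$.
3. Let $I$ be the set of nodes with $g(x,z)+\Delta_z\ge-\sigma/2$ and $g(x,z)<-\sigma$. Stop if $I=\emptyset$.
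4. For each $z\in I$, mark a subinterval that determines $\Delta_z$. Halve the marked subintervals without increasing their parameters $\alpha_B$, and go to step 2.

**COROLLARY 3.2.** *Suppose that step 2 can always be carried out. Then the approximate regions increase and lie in $F$. The algorithm stops at an $(\epsilon,\sigma)$ KKT point of $(P)$ after at most $2(b-a)\sqrt{\alpha/(3\sigma)}$ bisections.*

*Proof.* The inclusions follow from Lemma 3.1. A marked subinterval of length $h$ has $\alpha h^2/6>\sigma/2$. Every subinterval created is therefore longer than $\frac12\sqrt{3\sigma/\alpha}$, which gives the count. If $I=\emptyset$, the multipliers from step 2 also serve for $(P)$. □

To obtain a good error for every $N$, we combine the enlarged margins with the logarithmic sequence of [4].

**LEMMA 3.3.** *On an interval there is a monotone refinement with $E(S_N)=\frac4{3\ln^22}E_N^*$ for all $N\ge2$.*

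*Proof.* Let $Y=[0,1]$. For $2^i\le k<2^{i+1}$, put

$$J_k=[\log_2k-i,\ \log_2(k+1)-i],\qquad d_k=\frac1{3k^2\ln^22}.$$

Then $J_1=Y$, $J_k=J_{2k}\cup J_{2k+1}$, and $|J_k|\le1/(k\ln2)$. The intervals $J_j,\dots,J_{2j-1}$ subdivide $Y$. Let $S_{j+1}$ have their endpoints as nodes, and give each node the largest $d_k$ of an adjacent interval. By (2.3), on each of these intervals $J_k$,

$$\varphi_{S_{j+1}}\ge d_k-\tfrac14|J_k|^2\ge\tfrac14d_k=d_{2k}.$$

In particular, the system is safe. The next step adds a node in $J_j$ with margin $d_{2j}$ and increases no old margin, so Lemma 2.2 gives monotonicity. Finally, $E(S_{j+1})=d_j$ and $E^*_{j+1}=1/(4j^2)$. □

### 3.2. Optimality analysis

The entropy of a subdivision is a familiar tool in interval splitting. By itself it gives only the constant of de Bruijn and Erdős. We add two terms that charge an interval for a lack of reserve at its ends. Put

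$$\kappa=\frac2{\sqrt3\,\ln2},\qquad V(h,p,q)=\kappa h\ln h+\Big(\frac h{\sqrt3}-p\Big)_++\Big(\frac h{\sqrt3}-q\Big)_+.$$

**LEMMA 3.4.** *Let $p,q\ge0$, $p+q\ge h>0$, $0<t<1$, and $s=1-t$. Put $r=(sp^2+tq^2-tsh^2)^{1/2}$. Then*

$$V(h,p,q)\le2\max\{p,q\}+V(th,p,r)+V(sh,r,q).$$

*Proof.* The difference of the two sides is homogeneous of degree one in $(h,p,q)$. By this and by symmetry, we may assume $h=\sqrt3$ and $p\le q$. Put $u=|t-\frac12|$ and $\mu=4/\ln2>5.7$.

The function $-t\ln t-s\ln s$ has second derivative at most $-4$, so it is at most $\ln2-2u^2$. The logarithmic term on the left therefore exceeds those on the right by at most $2-\mu u^2$. Define

$$G=(1-p)_++(1-q)_++2(1-q),\qquad w=G-\mu u^2.$$

After dropping two nonnegative terms on the right, it suffices to prove $w\le(t-r)_++(s-r)_+$. We may assume $w>0$. The last sum is at least $1-2r$ and at least $\frac12+u-r$, so it suffices to show

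$$r\le\max\{\rho_1,\rho_2\},\qquad\rho_1=\frac{1-w}2,\quad\rho_2=\frac12+u-w. \tag{3.1}$$

Since $G>0$, we have $p<1$. Hence

$$G=4-p-3q\quad\text{if }q\le1,\qquad G=3-p-2q\quad\text{if }q\ge1.$$

Fix $t$ and $G$, and hence $\rho_1$ and $\rho_2$. The pairs with $0\le p\le q$, $p+q\ge\sqrt3$, and this value of $G$ form at most two segments. They do not reach $p=0$, where $G<0$. Their endpoints therefore lie on the lines $p=q$, $q=1$, or $p+q=\sqrt3$. Since $r^2$ is convex in $(p,q)$, we need only prove (3.1) on these lines. We use

$$r^2\le\frac{p^2+q^2}2-\frac34+u(q^2-p^2)+3u^2. \tag{3.2}$$

*Case 1: $p=q$.* Here $q=1-G/4\ge\sqrt3/2$, so $w\le G\le4-2\sqrt3<4/7$. Put $\bar q=1-w/4=q+\mu u^2/4$. Then $\bar q^2-q^2\ge\sqrt3\mu u^2/4\ge9u^2/4$, and

$$r^2\le\bar q^2-\frac34+\frac34u^2=\rho_1^2+\frac34\Big(u^2-\frac{w^2}4\Big).$$

If $u\le w/2$, this gives $r\le\rho_1$. Otherwise let $v=u-w/2>0$. Since $w<4/7$,

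$$r^2\le\rho_1^2+\tfrac34(v^2+vw)\le\rho_1^2+v^2+v(1-w)=(\rho_1+v)^2,$$

and $\rho_1+v=\rho_2$.

*Case 2: $q=1$.* Here $p=1-G$ and $G\le2-\sqrt3$. Put $\rho=\frac12-G>0.23$. The bound on $G$ gives $2G-G^2\le2\rho$, and we also have $3\le1+2\mu\rho$. By (3.2),

$$r^2\le\tfrac14-G+\tfrac12G^2+u(2G-G^2)+3u^2\le\rho^2+2\rho u+(1+2\mu\rho)u^2.$$

Thus $r\le\rho+u+\mu u^2=\rho_2$.

*Case 3: $p+q=\sqrt3$.* Put $\zeta=(q-p)/2$ and $\gamma=(3\sqrt3-5)/2>0.098$. Inequality (3.2) gives $r\le\zeta+\sqrt3u$. Substituting the formulas for $G$, we find

$$\rho_2=\gamma+\zeta+u+\mu u^2\quad\text{if }q\ge1,\qquad\frac{\rho_1+\rho_2}2=\gamma+\frac32\zeta+\frac u2+\frac34\mu u^2\quad\text{if }q\le1.$$

In both situations,

$$\max\{\rho_1,\rho_2\}-r\ge\gamma-\big(\sqrt3-\tfrac12\big)u+\tfrac34\mu u^2.$$

This quadratic is positive because $(\sqrt3-\frac12)^2<1.52<3\mu\gamma$. □

**THEOREM 3.5.** *If $Y$ is an interval, then*

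$$\Pi(Y)=\frac4{3\ln^22},$$

*and the refinement of Lemma 3.3 attains this value.*

*Proof.* It remains to show that every monotone refinement of $[0,1]$ has ratio at least $\kappa^2$. Write $\varphi_N=\varphi_{S_N}$ and $E_N=E(S_N)$, and put

$$\Phi_N=\sum V\Big(z'-z,\sqrt{\varphi_N(z)},\sqrt{\varphi_N(z')}\Big),$$

where the sum is over consecutive nodes $z<z'$ of $S_N$.

We pass from $S_N$ to $S_{N+1}$ in two stages. First insert the new node while keeping the function $\varphi_N$. By (2.3), safety, and Lemma 3.4, the sum falls by at most $2\sqrt{E_N}$. Then replace $\varphi_N$ by $\varphi_{N+1}\le\varphi_N$. The sum does not fall, because $V$ is nonincreasing in its last two arguments. Hence

$$\Phi_N\le2\sqrt{E_N}+\Phi_{N+1}.$$

All gaps are at most $2\sqrt{E_N}$ and they add up to one, so

$$\Phi_N\le\kappa\ln\big(2\sqrt{E_N}\big)+2/\sqrt3.$$

Let $c>0$ be such that $c^2$ exceeds the ratio of the refinement. By (2.4), $2\sqrt{E_N}\le c/N$ for large $N$. Summing the first inequality and applying the second gives

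$$\Phi_{N_0}\le(c-\kappa)\ln N+O(1).$$

Letting $N\to\infty$ shows that $c\ge\kappa$. □

### 3.3. Index sets of high dimension

Suppose that one keeps enough reserve to insert nodes anywhere. If the margin shrinks by a factor $q$ per stage, the reserve costs a factor $1/(1-q)$, and waiting for the next stage costs a factor $1/q$. The product is at least $4$. To approach $1$, we place the new nodes where the margin function is unusually large.

Our new nodes are averages of $K$ nearly orthogonal points. Approximation by such averages is the idea of Maurey's empirical method [13]. The passage from $K-1$ to $K$ resembles degree elevation in the copositive hierarchy of [5]. We also need the following form of Stirling's formula:

$$\frac1{2\sqrt d}\Big(\frac{2\pi e}d\Big)^{d/2}\le\omega_d\le\Big(\frac{2\pi e}d\Big)^{d/2},\qquad d\ge2. \tag{3.3}$$

**LEMMA 3.6.** *Let $d$ be sufficiently large, let $M$ be an integer with $2\le M\le(d/2)^{1/5}$, and put $\eta=M^{-2}$. There are periodic sets $Z_1,\dots,Z_M\subset\mathbb R^d$ such that*

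(i) *$v_{Z_{K-1}}\le(1+\eta)\big(\frac1{K-1}-\frac1K\big)$ on $Z_K$ for $2\le K\le M$;*

(ii) *$v_{Z_M}\le4/M$ on $\mathbb R^d$;*

(iii) *$\operatorname{dens}Z_K\le\omega_d^{-1}K^{d/2}e^{d/M}$ for $1\le K\le M$.*

*Proof.* Let $U_1,\dots,U_M$ be independent Poisson processes of intensity $\nu=d^2/\omega_d$ on $\mathbb R^d/4\mathbb Z^d$, lifted periodically to $\mathbb R^d$. A *$K$-clique* consists of $K$ points, from $K$ different processes, whose pairwise squared distances are at most $2(1+\eta)$. Let $Z_K$ be the set of barycenters of $K$-cliques. A clique with barycenter $\bar z$ satisfies

$$\sum_{i=1}^K\|z_i-\bar z\|^2=\frac1K\sum_{i<j}\|z_i-z_j\|^2\le(K-1)(1+\eta). \tag{3.4}$$

(i) Deleting $z_i$ leaves a clique with barycenter $\bar z+(\bar z-z_i)/(K-1)$. These $K$ points of $Z_{K-1}$ have mean $\bar z$. By (3.4), their mean squared distance from $\bar z$ is at most $(1+\eta)/(K(K-1))$.

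(ii) Fix $c\in\mathbb R^d$. We try to choose successively $z_i\in U_i$, $i=1,\dots,M$, with

$$\|z_i-c\|\le1,\qquad|\langle z_i-c,z_j-c\rangle|\le\eta\quad(j<i).$$

The inner product of a uniform point of the unit ball with a fixed vector of norm at most one has second moment at most $1/d$. By Chebyshev's inequality, the second condition excludes at most a fraction $M/(d\eta^2)\le\frac12$ of the ball around $c$. This ball embeds in the torus. Given the earlier processes, step $i$ therefore fails with probability at most $e^{-d^2/2}$. If all steps succeed, the points form an $M$-clique with

$$\|\bar z-c\|^2\le\frac1M+\eta\le\frac3{2M}.$$

Apply this to the cubic grid of step $4/(dM)$. It has at most $d^{2d}$ points per period, and every point of $\mathbb R^d$ lies within $1/M$ of it. For large $d$, the total failure probability is at most $Md^{2d}e^{-d^2/2}<\frac12$. On success, every point lies within $\sqrt{3/(2M)}+1/M\le2/\sqrt M$ of $Z_M$. This gives (ii), and it shows that all the sets $Z_K$ are nonempty.

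(iii) Fix $z_1=0$. The left side of (3.4) is then a quadratic form on $\mathbb R^{(K-1)d}$ with determinant $K^{-d}$. By (3.3), the ellipsoid defined by (3.4) has volume at most

$$K^{d/2}\Big(\frac{2\pi e(1+\eta)}d\Big)^{(K-1)d/2}\le K^{d/2}\big(2\sqrt d\,\omega_de^{\eta d/2}\big)^{K-1}.$$

The processes are independent. Hence the expected number of $K$-cliques per unit volume is at most $\binom MK\nu^K$ times this bound, which is at most

$$\omega_d^{-1}K^{d/2}(4d^{5/2})^Me^{d/(2M)}.$$

This also holds for $K=1$. By Markov's inequality, with probability at least $\frac12$, none of the $M$ counts exceeds $2M$ times its bound. For large $d$ we have $2M(4d^{5/2})^M\le e^{d/(2M)}$, since $M\le d^{1/5}$. Thus (ii) and (iii) hold together with positive probability. □

The lemma covers only finitely many scales, after which we must restart with a smaller copy of $Z_1$. The systems just before and after a restart are inefficient. We therefore divide the coordinates into blocks that restart at different times.

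**LEMMA 3.7.** *Let $m$ be sufficiently large and $L=\lfloor\frac16\log_2m\rfloor$. There are safe periodic systems $(W(t),\delta(t))$, $t\in\mathbb R$, in $\mathbb R^m$ that increase with $t$ in the order $\preceq$, satisfy $W(t+L)=2^{-L/2}W(t)$, and obey*

$$\delta(t)\le(L+18)2^{-t},\qquad\operatorname{dens}W(t)\le\omega_m^{-1}\Big(\frac{2^t}L\Big)^{m/2}e^{3m/L}.$$

*Proof.* Put $M=2^L$, and write $m=d_0+\dots+d_{L-1}$ with $|d_l-m/L|<1$. For large $m$, Lemma 3.6 applies in each dimension $d=d_l$.

Write $t=iL+\theta$ with $i\in\mathbb Z$ and $0\le\theta<L$. In $\mathbb R^d$, define

$$A(t)=\Big(M^{-i/2}Z_K,\ M^{-i}\Big(\frac{1+\eta}K+\frac8M\Big)\Big),\qquad K=\lceil2^\theta\rceil.$$

For fixed $i$ these systems increase with $K$, by (2.5) and Lemma 3.6(i). In passing from $(i,K)=(0,M)$ to $(1,1)$, the margin falls by $(8-8/M)/M\ge4/M$. Lemma 3.6(ii) shows that this step is also monotone and that the system with $K=M$ is safe. The same holds for every $i$ by scaling. Earlier systems have larger margin functions, so all $A(t)$ are safe.

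Since $2^\theta\le K\le2^\theta+1$ and $\eta\le2^{\theta-L}$, the margin and the density of $A(t)$ are at most

$$2^{-t}\big(1+9\cdot2^{\theta-L}\big)\qquad\text{and}\qquad\omega_d^{-1}2^{td/2}\exp\big(2^{-\theta-1}d+d/M\big). \tag{3.5}$$

In block $l$, use $A(t+l)$ dilated by $2^{l/2}$. It satisfies (3.5) with $\theta$ replaced by $\theta_l=(t+l)\bmod L$. Exactly one $\theta_l$ lies in each of $[0,1),\dots,[L-1,L)$. Thus

$$\sum_l2^{\theta_l-L}\le2,\qquad\sum_l2^{-\theta_l}\le2.$$

Let $(W(t),\delta(t))$ be the product of the $L$ systems. It is safe, increasing, and scales as claimed. Its margin is at most $(L+18)2^{-t}$, and

$$\operatorname{dens}W(t)\le2^{tm/2}e^{m/L+1+m/M}\prod_l\omega_{d_l}^{-1}.$$

By (3.3),

$$\prod_l\omega_{d_l}^{-1}\le(2\sqrt m)^L\Big(\frac{m/L+1}{2\pi e}\Big)^{m/2}\le(2\sqrt m)^Le^{L/2}L^{-m/2}\omega_m^{-1}.$$

The claim follows because $M\ge L$ and $e^{1+L/2}(2\sqrt m)^L\le e^{m/L}$ for large $m$. □

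**THEOREM 3.8.** *There are absolute constants $C$ and $m_0$ with the following property. For $m\ge m_0$, every convex polytope $Y\subset\mathbb R^m$ with nonempty interior has a monotone refinement such that*

$$\limsup_{N\to\infty}E(S_N)\Big(\frac{\omega_mN}{\operatorname{vol}Y}\Big)^{2/m}\le1+\frac C{\ln m}.$$

*In particular, $1\le\Pi(Y)\le1+C/\ln m$.*

*Proof.* Use Lemma 3.7 at the times $t_j=j/L$, $j\ge0$. Let $\varphi^j$ be the restriction of $\delta(t_j)-v_{W(t_j)}$ to $Y$. Then $\varphi^j\ge\varphi^{j+1}\ge0$.

Let $Z^j$ be the set of vertices of the polytopes $Y\cap D$, where $D$ ranges over the Delaunay cells of $W(t_j)$. The function $\|y\|^2-\varphi^j(y)$ is convex and is affine on each of these polytopes. Consequently, every finite set $Z$ with $Z^j\subseteq Z\subset Y$, equipped with the margins $\varphi^j(z)$, has margin function exactly $\varphi^j$.

List the points of $Z^0$, then the new points of $Z^1$, and so on. Put $N_j=|Z^0\cup\dots\cup Z^j|$. For $N_j\le N<N_{j+1}$, let $S_N$ consist of the first $N$ points with margins given by $\varphi^j$. By Lemma 2.2, this is a monotone refinement.

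To count the nodes, fix $m$ and $Y$ and let $j\to\infty$. Up to dilation, there are at most $L^2$ different sets $W(t_j)$. Hence $O(2^{t_j(m-1)/2})$ cells meet $\partial Y$, and each contributes a bounded number of vertices. The points of $Z^j$ in the interior of $Y$ belong to $W(t_j)$. It follows that

$$|Z^j|\le(1+o(1))\operatorname{vol}Y\cdot\operatorname{dens}W(t_j).$$

The density bound in Lemma 3.7 grows by the factor $2^{m/(2L)}\ge2$ at each step. For large $j$, summation gives

$$N_j\le3\operatorname{vol}Y\cdot\omega_m^{-1}\Big(\frac{2^{t_j}}L\Big)^{m/2}e^{3m/L}.$$

If $N_j\le N<N_{j+1}$, then $E(S_N)\le(L+18)2^{-t_j}$. For large $j$ we obtain

$$E(S_N)\Big(\frac{\omega_mN}{\operatorname{vol}Y}\Big)^{2/m}\le\Big(1+\frac{18}L\Big)2^{1/L}e^{6/L}3^{2/m}=1+O\Big(\frac1{\ln m}\Big).$$

The bound on $\Pi(Y)$ follows from (2.2). □

## 4. Generalizations and remarks

We next place the observation of Wang and Yuan in a family that covers all dimensions. We then examine the requirements of Definition 2.3 and compare the rules.

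### 4.1. Generalizations to lattices

Let $\Lambda$ be a lattice and $k\ge2$ an integer. The periodic systems $(k^{-j}\Lambda,k^{-2j}\delta)$, $j\ge0$, are safe exactly when $\delta\ge\max v_\Lambda$. By (2.5), they increase exactly when $\delta\ge\Gamma(\Lambda,k)\max v_\Lambda$, where

$$\Gamma(\Lambda,k)=\frac{\max_{\Lambda/k}v_\Lambda}{(1-k^{-2})\max_{\mathbb R^m}v_\Lambda}.$$

We compute this factor for the cubic lattice and for $A_m^*$. The latter is the hexagonal lattice for $m=2$ and the body-centered cubic lattice for $m=3$. It gives the thinnest lattice covering for $m\le5$ [3].

**THEOREM 4.1.** *We have $\Gamma(\mathbb Z^m,k)=1$ for odd $k$ and $\Gamma(\mathbb Z^m,k)=k^2/(k^2-1)$ for even $k$. Moreover,*

$$\Gamma(A_m^*,k)=1+\frac{\gcd(k,m+1)^2-1}{(k^2-1)\,m(m+2)}.$$

*Proof.* Put $\beta(t)=\{t\}(1-\{t\})$, where $\{t\}$ is the fractional part. An integer-valued random variable with mean $t$ has variance at least $\beta(t)$, with equality if it takes only the values $\lfloor t\rfloor$ and $\lceil t\rceil$. Thus $v_{\mathbb Z^m}(y)=\sum_i\beta(y_i)$, which gives the first assertion.

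Let $\ell=m+1$. Up to scale, $A_m^*$ is the image of $\mathbb Z^\ell$ in $\mathbb R^\ell/\mathbb R(1,\dots,1)$ with squared norm $\sum_{i<j}(y_i-y_j)^2$. Then

$$v_{A_m^*}(y)=\sum_{i<j}\beta(y_i-y_j).$$

Indeed, the lower bound holds term by term, and it is attained by $z_i=\lfloor y_i+U\rfloor$ with a single $U$ uniform on $[0,1)$.

We may assume $0\le y_1\le\dots\le y_\ell\le1$. With $y_{i+\ell}=y_i+1$,

$$v_{A_m^*}(y)=\frac12\sum_{r=1}^{\ell-1}\sum_{i=1}^\ell\beta(y_{i+r}-y_i).$$

For fixed $r$, the $\ell$ differences lie in $[0,1]$ and have mean $r/\ell$. The mean of their $\beta$-values is therefore $\beta(r/\ell)$ minus their variance. All these variances vanish for $y_i=i/\ell$.

If the $y_i$ lie in $\mathbb Z/k$, the variance is at least $k^{-2}\beta(kr/\ell)$. Equality holds for all $r$ at the maximally even configuration [2] given by $y_i=\lfloor ki/\ell\rfloor/k$. Finally,

$$\sum_{r=1}^{\ell-1}\beta(kr/\ell)=\frac{\ell^2-\gcd(k,\ell)^2}{6\ell},$$

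and this identity also holds for $k=1$. The maxima over $\mathbb R^m$ and over $A_m^*/k$ are thus

$$\frac{\ell^2-1}{12}\qquad\text{and}\qquad\frac{\ell^2-1}{12}-\frac{\ell^2-\gcd(k,\ell)^2}{12k^2}.$$

Substitution gives the formula. □

For $m=1$, the factors are $4/3$ for bisection and $1$ for trisection. On $A_m^*$, bisection needs no correction in any even dimension. For $m=5$, both bisection and trisection need one, and the first $k$ that does not is $5$.

### 4.2. Weaker assumptions

The factor $4/3$ in Theorem 3.5 is forced only when both the nodes and the regions are nested. If the regions need not increase, the optimal ratio is $1/\ln^22\approx2.081$, by [4] and (2.3).

The same ratio can be achieved with increasing regions if nodes may be discarded, a possibility raised in [20, section 6]. Let $C_j$ be the set of endpoints of $J_j,\dots,J_{2j-1}$ from Lemma 3.3. Take as nodes $0$, $1$, and the midpoints of these intervals, with margins $\operatorname{dist}(z,C_j)^2$. The function

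$$y^2-\operatorname{dist}(y,C_j)^2=\max_{c\in C_j}(2cy-c^2)$$

is convex, with breakpoints at the midpoints. The margin function is therefore $\operatorname{dist}(y,C_j)^2$, which is nonnegative and nonincreasing in $j$. There are $j+2$ nodes, and the error is at most $1/(4j^2\ln^22)$.

### 4.3. Comparison with existing feasible methods

Trisection with the margins of [20], carried out level by level with a common $\alpha$, has ratio $9$. Just before a level is completed, one gap is still three times as long as the others. No other order reaches the optimum.

**PROPOSITION 4.2.** *Every monotone refinement of an interval whose nodes arise by successive equal trisections, from any initial subdivision and in any order, has ratio at least $4/\ln^23$.*

*Proof.* Let $Y=[0,1]$, and suppose that $2\sqrt{E(S_N)}\le c/N$ for large $N$. A trisection made when there are $N$ nodes lowers $\sum h\ln h$, taken over the gaps, by at most $(c\ln3)/N$. It adds two nodes. Hence $\sum h\ln h\ge-\frac12c\ln3\cdot\ln N-O(1)$. Since also $\sum h\ln h\le\ln(c/N)$, we obtain $c\ge2/\ln3$. □

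For $m>1$, Wang and Yuan suggest subdividing into boxes. A safe uniform grid of step $h$ on the unit cube has $E\ge mh^2/4\ge\frac m4N^{-2/m}$. By (3.3), Theorem 3.8 replaces the coefficient $m/4$ by $(1+o(1))m/(2\pi e)$ as $m\to\infty$. For the same sufficiently small error, the grid thus needs at least $(\pi e/2-o(1))^{m/2}$ times as many constraints. Our construction is probabilistic and its constants are large, so we do not propose it as a practical algorithm.

The lower bounds above concern node systems with a common $\alpha$. They do not apply to methods with auxiliary variables, such as [8, 18], or to methods that call a global lower level solver.

## 5. Numerical example

Consider the counterexample to bisection in [20], with $g(x,y)=x+\sin y$, $Y=[0,\pi]$, and $\alpha=1$. Feasibility means $x\le-1$. For equal subintervals of length $h$, the approximate constraint is

$$x\le-\max_{z\in Z}\sin z-\Delta,$$

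where $\Delta=h^2/8$ for the original rule and $\Delta=h^2/6$ for the corrected rule. Table 1 evaluates this formula; no solver is involved.

**TABLE 1.** *Upper end of the approximate region under bisection.*

| Subintervals | 1 | 2 | 4 | 8 |
|---|---|---|---|---|
| Original rule | −1.234 | −1.308 | −1.077 | −1.019 |
| Corrected rule | −1.645 | −1.411 | −1.103 | −1.026 |

The original region shrinks at the first step. The corrected regions are smaller, but they increase at every step.

## 6. Conclusions and future work

For inner approximations with one perturbed constraint per node and a common curvature bound, keeping both nodes and regions nested costs exactly the factor $4/(3\ln^22)$ on an interval. A corrected bisection attains this value, and the same correction makes adaptive bisection of boxes monotone. As the dimension of the index set grows, the price tends to one.

We have not determined $\Pi(Y)$ in any fixed dimension $m\ge2$, and we do not know whether the rate $1/\ln m$ is sharp. The optimal ratio on an interval when nodes may be discarded also remains open.
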